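# Follow the broken triangles: A short proof for decrease only metric repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert and Jain state that, given the list $\mathcal T$ of broken triangles of an $n\times n$ distance matrix, the sparsest decrease only repair can be found in time $O(|\mathcal T|n)$. Their algorithm makes one pass over a list of triangles whose order is not specified. We show that the natural orders can return a matrix that is not a metric.

We then prove the full bound, deterministically and for arbitrary nonnegative real distances, and we give an order that makes the original pass correct. The proof is self-contained. It reduces the problem to shortest paths in a graph with at most $2|\mathcal T|$ edges, and finds those paths with a pared-down form of the recent Pruned Report-and-Run algorithm. The correctness of this form rests on one triangle inequality.

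## I. INTRODUCTION

Measured distances seldom obey the triangle inequality exactly, but the violations are often few. Sparse metric repair, introduced by Gilbert and Jain [1] and independently by Fan, et al. [2], asks for the fewest changes that remove them all. Brickell, et al. [3] showed that when distances may only be lowered, the nearest metric is the all pairs shortest path (APSP) matrix. Gilbert and Jain observed that this repair is also the sparsest. Their main theorem [1, Section IV-A] says that it can be computed in time $O(|\mathcal T|n)$ once the broken triangles $\mathcal T$ are known.

The argument in [1] counts the triangles to be visited but does not consider the order of the visits, and the order matters. The gap is substantial, because the claimed bound implies an $O(n^2)$ algorithm for APSP on real-weighted undirected graphs of bounded degree. To our knowledge, the best bound for that problem was the slightly larger one of Pettie and Ramachandran [4] until December 2026. Kawarabayashi and Kohara [5] then reached $O(n^2)$, and Kawarabayashi, et al. [6] extended this to $O(n(n+m))$ for graphs with $m$ edges, by an algorithm called Pruned Report-and-Run. We know of no corrected proof of the metric repair theorem in the literature. The natural benchmark is therefore a reduction to [6] followed by the proof given there.

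We supply such a reduction and replace that proof with a shorter one. The shortest path mechanism is not ours. Sorted lists that grow in rounds come from Brodnik and Grgurovič [7], candidate stacks from [5], and forwarding along shortest path trees from [6]. Cantone and Savino [8] already use arcs as candidates in place of tentative distances.

Our simplification lies in the analysis. The six lemmas of [6] prove an unpruned algorithm correct, show that pruning loses nothing, and bound the cost. Both [6] and [8] rely on canonical shortest paths that are closed under taking subpaths. We state their rank monotonicity principle for arcs instead of vertices (Lemma IV.2). In this form it holds for *any* first step of a shortest path, and it justifies the pruned algorithm directly. We need no unpruned algorithm, canonical paths, tentative distances, or deletion from the middle of a stack.

Sections II and III fix the notation and the claim. Sections IV-A and IV-B contain the entire proof and rely on no outside result. Section IV-C returns to the one-pass algorithm of [1].

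## II. PRELIMINARIES AND NOTATION

Throughout, $D'$ is a symmetric nonnegative $n\times n$ matrix with zero diagonal. As in [1], *triangle* $ijk=jik$ stands for the inequality $D'_{ij}\le D'_{ik}+D'_{jk}$. Its *left side* is $ij$, and its *right sides* are $ik$ and $jk$. It is *broken* if the inequality fails, and $\mathcal T$ is the set of broken triangles. A matrix of this kind with no broken triangle is *metric*. Distinct points may be at distance zero.

We write $A\preceq B$ for entrywise inequality. Let $K_n(D')$ be the complete graph with weights $D'$, and let $D^A$ be its matrix of shortest path distances.

Reading an entry, adding or comparing two reals, and operating on an index each take unit time. A repair is returned as the list of its nonzero entries, since $|\mathcal T|n$ may be smaller than $n^2$.

## III. SPARSE METRIC REPAIR PROBLEM STATEMENT

A *decrease only repair* of $D'$ is a matrix $P\preceq0$ for which $D'+P$ is metric. Given $D'$ and $\mathcal T$, we want such a repair with the fewest nonzero entries, in time $O(|\mathcal T|n)$.

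The algorithm proposed in [1] is called *Floyd-Warshall with Prior Information*. It forms a list $\mathcal T'$ consisting of $\mathcal T$ together with the triangles $lij$ and $lji$, for every $ijk\in\mathcal T$ and every $l$. Starting from $\widehat D=D'$, it passes once over $\mathcal T'$, and at triangle $ijk$ it sets
$$\widehat D_{ij}=\widehat D_{ji}=\min(\widehat D_{ij},\ \widehat D_{ik}+\widehat D_{jk}).$$
It returns $\widehat D-D'$. Theorem IV.4 below establishes the claimed optimality and running time. Corollary IV.4.1 recovers them for this particular algorithm, with $\mathcal T'$ suitably ordered.

## IV. ALGORITHMS FOR METRIC REPAIR

### A. Decrease Only Metric Repair

Let $G$ be the subgraph of $K_n(D')$ formed by the right sides of the broken triangles. It has at most $2|\mathcal T|$ edges. Write $d_G(i,j)$ for distance in $G$, which is $\infty$ if there is no path.

Part 1 of the next lemma is from [3] and [1]. Part 2 uses a shortcutting argument like the one that Fan, et al. [9, Lemma 5.1] apply to broken cycles.

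**Lemma IV.1.**
1. *$P^A=D^A-D'$ is a decrease only repair, and its support lies in the support of every other one.*
2. *$D^A_{ij}=\min(D'_{ij},\,d_G(i,j))$ for all $i\ne j$.*

*Proof.* Shortest path distances are metric, and $D^A\preceq D'$. If $\widehat D\preceq D'$ is metric, the triangle inequality along a shortest path gives $\widehat D\preceq D^A$. Hence $\widehat D$ lowers every entry that $D^A$ lowers.

For part 2, the inequality $\le$ is clear. Among the shortest paths from $i$ to $j$ in $K_n(D')$, choose $v_0,\dots,v_h$ with the fewest edges. Each triangle $v_{a-1}v_{a+1}v_a$ is broken, since otherwise we could skip $v_a$. So the path is the single edge $ij$ or lies in $G$. ∎

### B. Shortest Paths Without a Heap

It remains to solve APSP in time $O(Nm)$ on a connected graph with $N$ vertices and $m\ge1$ edges. We may assume that the weights are positive. Indeed, replace each weight $w$ by the pair $(w,1)$, add pairs coordinatewise, and compare them lexicographically. The first coordinate of each new distance is the old distance.

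Write $d$ for distance. Regard each edge as two arcs, where arc $xt$ has *tail* $x$, *head* $t$, and weight $w_{xt}$. Each vertex $s$ orders all the arcs by
$$\ell_s(xt)=d(s,x)+w_{xt},$$
with ties broken by one fixed numbering of the arcs. Call this order $\prec_s$.

For each $t\ne s$, take the $\prec_s$-least arc with head $t$. Its value under $\ell_s$ is $d(s,t)$. List these arcs in increasing order as $L_s[1],\dots,L_s[N-1]$.

Round $r$ of the algorithm will find $L_s[r]$ for every $s$. In that round, let $S_s$ consist of $s$ and the heads of $L_s[1],\dots,L_s[r-1]$, so that $|S_s|=r$. Two facts follow from the definitions.

**(a)** $L_s[r]$ is the $\prec_s$-least arc with head outside $S_s$.

**(b)** $S_s$ contains every vertex that is strictly closer to $s$ than the head of $L_s[r]$ is. In particular, it contains the tail of $L_s[r]$.

If $L_s[r]$ does not start at $s$, then $s$ can copy it from a neighbor.

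**Lemma IV.2.** *Let $e=xt=L_s[r]$ with $x\ne s$, and let $u$ be the second vertex of any shortest path from $s$ to $x$. Then $e$ is the first arc of the sequence*
$$su,\ L_u[1],\ \dots,\ L_u[r]$$
*whose head is outside $S_s$.*

*Proof.* By (b), $u\in S_s$, so $u\neq t$. The triangle inequality gives
$$\ell_s(f)\le w_{su}+\ell_u(f)\quad\text{for every arc } f,$$
with equality for $f=e$. Thus every arc $f\prec_u e$ also satisfies $f\prec_s e$, and by (a) its head is in $S_s$. In particular, $e$ is the $\prec_u$-least arc with head $t$, so it occurs in $L_u$. The arcs before it in $L_u$ have distinct heads in $S_s\setminus\{u\}$, so there are at most $r-1$ of them. ∎

When round $r$ starts, only the last term $L_u[r]$ of this sequence is unknown. Each vertex $u$ therefore keeps a stack $H_u$ of guesses for it, and forwards each new guess $xt$ to the vertices that reach $x$ through $u$. To find those vertices, we record the second vertex $p(s,x)$ of a shortest path from $s$ to $x$, and a list $C(x,u)$ of the vertices $s$ for which $p(s,x)=u$ has been recorded.

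**Algorithm 1: Shortest paths by offers** (after [6])

```
Input:  connected graph on N vertices with positive weights w
Result: d(s,t) for all s, t

All stacks H and lists C start empty
for each vertex s:  S_s = {s},  d(s,s) = 0
for r = 1 to N-1:
    // Offer step
    for each arc su:
        e = first of  su, L_u[1], ..., L_u[r-1], top(H_u)
            with head outside S_s
        if e exists: Offer(s, e)
    // Settle step
    for each vertex s:
        xt = top(H_s);  L_s[r] = xt
        add t to S_s;  d(s,t) = d(s,x) + w_xt
        p(s,t) = (t if x = s, else p(s,x));  add s to C(t, p(s,t))
        pop H_s until it is empty or its top has head outside S_s

Offer(s, xt):
    if x ∈ S_s and t ∉ S_s and (H_s is empty or xt ≺_s top(H_s)):
        push xt onto H_s
        for each v in C(x,s): Offer(v, xt)
```

Vertex $s$ only compares arcs whose tails are in $S_s$. It knows its distances to those tails, so each comparison takes constant time.

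**Lemma IV.3.** *Algorithm 1 computes all distances in time $O(Nm)$.*

*Proof. Running time.* An arc is pushed onto $H_s$ at most once. While it is on the stack it is refused, because the stack decreases toward the top. After it is popped it is refused, because its head is in $S_s$.

For fixed $x$, the lists $C(x,\cdot)$ are disjoint. Each arc $xt$ is therefore offered recursively at most $N$ times over the whole run. The main loop makes at most $2m$ further offers per round. Since $S_s$ only grows, the search through $L_u[1],\dots,L_u[r-1]$ for arc $su$ can resume where it last stopped, at a total cost of $O(N)$ per arc. Pops are charged to pushes, and the remaining work is $O(N^2)=O(Nm)$.

*Correctness.* Suppose that the rounds before $r$ were correct. We must show that the Offer step of round $r$ ends with $e=xt=L_s[r]$ on top of $H_s$, for every $s$. During this step nothing is popped, and the top of $H_s$, if there is one, has its head outside $S_s$. By (a) and (b), once $e$ is offered to $s$, it is on top and stays there.

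We show that $e$ is offered to $s$ by induction on $d(s,x)$. If $x=s$, the main loop offers $e$ on reaching the arc $e$ itself. Otherwise apply Lemma IV.2 with $u=p(s,x)$.

If $e$ is among $L_u[1],\dots,L_u[r-1]$, the main loop offers it at arc $su$. If not, then $e=L_u[r]$ and $d(u,x)<d(s,x)$, so by induction $e$ ends the step on top of $H_u$. If it was on top throughout the step, the main loop again offers it at arc $su$. Otherwise it was pushed during the step, and was then offered to $s\in C(x,u)$. ∎

**Theorem IV.4.** *Given $D'$ and the list $\mathcal T$ of its broken triangles, in any order, the sparsest decrease only repair $P^A$ can be computed deterministically in time $O(|\mathcal T|n)$.*

*Proof.* If $\mathcal T$ is empty, there is nothing to do. Otherwise build $G$, remove repeated edges by bucket sorting, and find its components, all in time $O(n+|\mathcal T|)$. Run Algorithm 1 on each component. Each component has at most $n$ vertices, and together they have at most $2|\mathcal T|$ edges, so this takes time $O(|\mathcal T|n)$. Lower $D'_{ij}$ to $d_G(i,j)$ wherever the computed distance is smaller. By Lemma IV.1, the resulting repair is $P^A$ and is sparsest. ∎

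### C. Floyd-Warshall with Prior Information

The pass described in Section III can fail. Place nine points along the path
$$1,\ 6,\ 3,\ 7,\ 5,\ 8,\ 4,\ 9,\ 2.$$
Give consecutive points distance $1$ and all other pairs distance $9$. Writing each triangle $ijk$ with $i<j$, we have
$$\mathcal T=\{136,\ 249,\ 357,\ 458,\ 673,\ 785,\ 894\}.$$

Call the four pairs between $\{1,3\}$ and $\{2,4\}$ *crossing*. A triangle $ijk\in\mathcal T'$ with a crossing left side has $k\le5$. If $k\le4$, one of its right sides is also crossing. All four crossing entries therefore remain $9$ until the pass reaches $145$, $235$, or $345$.

The only triangles of $\mathcal T'$ with left side $12$ are $123$ and $124$. Both precede $145$, $235$, and $345$ in each of the following orders:

- lexicographic order;
- the Floyd-Warshall order, with $k$ outermost;
- the order in which the sorted list $\mathcal T$ generates them.

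In each case the pass ends with $\widehat D_{12}=9$, although the path has length $8$. The output is not metric, wherever the members of $\mathcal T$ itself are placed in the pass.

The lists of Section IV-B give an order that always works. Put $\mathcal T$ first. Then, for each vertex $l$ of $G$, go through the heads $i$ of $L_l$ in order, and list $lij$ for each broken triangle with left side $ij$. Put the rest of $\mathcal T'$ last. A triangle that is generated more than once is listed each time.

**Corollary IV.4.1.** *With this order, Floyd-Warshall with Prior Information returns $P^A$. Its running time, including the computation of the order, is $O(|\mathcal T|n)$.*

*Proof.* The lists $L_l$ take time $O(|\mathcal T|n)$ to compute, and $\mathcal T'$ has length $O(|\mathcal T|n)$. Every update preserves $D^A\preceq\widehat D$, so an entry that reaches its value in $D^A$ keeps it.

Take a path $v_0,\dots,v_h$ as in Lemma IV.1. The entry $v_0v_1$ is correct from the start, so assume $h\ge2$. The entries $v_{a-2}v_a$ are correct once $\mathcal T$ has been processed. The path is shortest in $G$ for the weights $(w,1)$, so $v_1,\dots,v_h$ occur as heads of $L_{v_0}$ in this order. Hence the triangles $v_0v_av_{a-2}$ correct the entries $v_0v_a$ for $a=3,\dots,h$ in turn. ∎

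Finally, any proof of Theorem IV.4 must solve a sparse APSP problem. Take a connected weighted graph of maximum degree three, and give each nonadjacent pair the same distance, larger than the total edge weight. Both right sides of a broken triangle are then edges of the graph, so $|\mathcal T|\le3n$. The matrix $D^A$ is the distance matrix of the graph, and the theorem computes it in time $O(n^2)$.

## V. CONCLUSIONS

The bound stated by Gilbert and Jain holds in full, although their pass needs a carefully chosen order. Two observations carry the proof. A shortest path with the fewest edges turns only at broken triangles, and the next arc a vertex needs either starts at that vertex or is found by a neighbor no later than the same round.

Section IV-B never uses the symmetry of the weights. It therefore also gives a short proof of the $O(Nm)$ bound of [6] for strongly connected directed graphs with nonnegative weights.
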